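# POISSONIZATION OF EMPIRICAL PROCESSES AND COMBINATORIAL DISCREPANCY

Claude

*Autonomous unpublished manuscript*

## 0. Introduction

Kac (1949) made the empirical process tractable by giving the sample a Poisson size. The price is usually computed by letting the two samples share their first observations. They then differ by about $\sqrt n$ independent points, and for a Donsker class the two centered processes differ by $O_p(n^{-1/4})$. This is the content of proposition 1 of Klaassen and Wellner (1992), who compare Efron's bootstrap with the Poisson bootstrap in the same way.

We ask how close the two processes can be brought by an arbitrary coupling. All classes in this paper are countable and uniformly bounded. In the worst case over the sampling distribution, the answer is
$$n^{-1/2}D(\sqrt n),$$
where $D(m)$ is the combinatorial discrepancy on $m$ points of the class with the constant function adjoined. As a rate in probability this is exact up to constants when $D$ grows like a positive power. For every class it is exact up to a factor $\log n$ and an additive term $n^{-1/2}$ (theorem 1). For VC subgraph classes the same rate holds in the mean, up to powers of $\log n$ (theorem 2). For those classes, and with the same qualifications, it is also the worst case bounded Lipschitz distance between Efron's bootstrap and the Poisson bootstrap (theorem 4).

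Theorem 3 treats a fixed distribution. The error can be made to tend to zero if and only if the class is Glivenko–Cantelli, and it can be made $o_p(n^{-1/4})$ for every Donsker class. For half-spaces in $R^d$ under the uniform law on a ball, its exact order is $n^{-1/4-1/(4d)}$. For a continuous distribution function on the line, its exact order is $n^{-1/2}$, with no logarithm.

The upper bounds use no Gaussian approximation. They rest on the fact that the $\sqrt n$ extra points need not be independent. They may form a very accurate random quadrature rule, and the enlarged sample will still look iid provided that the marginals of the rule are not too singular. We obtain such rules by conditioning a sample to fall in its most probable small ball.

## 1. The Kac process and discrepancy

Let $(A,\mathcal A)$ be a standard Borel space and $\mathcal F$ a countable class of measurable functions from $A$ to $[-1,1]$. For a signed measure $\nu$ put $\|\nu\|=\sup_{f\in\mathcal F}|\nu f|$. An *integer measure* is a finite sum $\sum\nu_i\delta_{x_i}$ with integer coefficients of either sign. The letters $C,c$ denote positive constants, absolute unless a subscript says otherwise.

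Let $X_1,X_2,\ldots$ be iid $P$, and let $N_n\sim Poisson(n)$ be independent of them. Set
$$S_m=\sum_{i=1}^m(\delta_{X_i}-P),\qquad \mathbb X_n=n^{-1/2}S_n,\qquad \mathbb Z_n^\circ=n^{-1/2}S_{N_n}.$$
Thus $\mathbb X_n$ is the empirical process, and $\mathbb Z_n^\circ=\mathbb Z_n-\mathbb Z_n(1)P$ is the tied-down form of the Kac process $\mathbb Z_n=n^{-1/2}(\sum_{i\le N_n}\delta_{X_i}-nP)$. Both $\mathbb X_n$ and $\mathbb Z_n^\circ$ vanish on constants, so we may and do assume that $1\in\mathcal F$.

A *coupling* is any joint construction of a sample of size $n$, which defines $\mathbb X_n$, and a sample of Poisson size, which defines $\mathbb Z_n^\circ$. Using a single sequence for both gives the *nested* coupling. Put
$$\Delta_n(P)=\inf\{t:\ Pr(\|\mathbb X_n-\mathbb Z_n^\circ\|>t)\le 1/4\ \text{ for some coupling}\}.$$
Let $\Delta_n$ be the supremum of $\Delta_n(P)$ over all $P$. Let $\Delta_n^\#\le\Delta_n$ be its supremum over those $P$ which are empirical measures of $n$ points.

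For real $m\ge1$ define
$$D(m)=\sup_{l\le m}\ \sup_{x_1,\ldots,x_l\in A}\ \min_{\epsilon\in\{-1,1\}^l}\Big\|\sum_{i=1}^l\epsilon_i\delta_{x_i}\Big\|,\qquad \bar D(m)=\sum_{i\ge0:\ 2^i\le m}D(2^i).$$
The function $D$ is nondecreasing, $D\ge1$, and $D(2^{i+1})\le2D(2^i)$. Also $\bar D(m)\le D(m)\log_2(2m)$.

**Theorem 1.**

A. For every $P$ and $n$ there is a coupling with
$$E\|\mathbb X_n-\mathbb Z_n^\circ\|^{1/3}\le C\big(n^{-1/2}\bar D(\sqrt n)\big)^{1/3}.$$

B. For every $n$,
$$c\,D(\sqrt n)/\log(2n)\ \le\ 1+\sqrt n\,\Delta_n\ \le\ C\,D(\sqrt n)\log(2n).$$

C. If $\bar D\le KD$, as happens when $D(m)\asymp m^\beta$ with $\beta>0$, then
$$c_KD(\sqrt n)\ \le\ 1+\sqrt n\,\Delta_n\ \le\ C_KD(\sqrt n).$$

D. For $0<\beta\le1$, $\ \Delta_n=O(n^{-(1-\beta)/2})$ if and only if $D(m)=O(m^\beta)$.

Statements B, C and D also hold with $\Delta_n^\#$ in place of $\Delta_n$.

We begin with the quadrature rules.

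**Definition 1.** A *rule of size $k$ for $P$* is an exchangeable random vector $(U_1,\ldots,U_k)$ with $U_1\sim P$. Its *error* is $\sum_i\delta_{U_i}-kP$. The rule is *$B$-diffuse* if, for each $r\le k$, the vector $(U_1,\ldots,U_r)$ has a density $\rho_r$ with respect to $P^r$ and $\int\rho_r^2\,dP^r\le B^r$.

Write $d_{TV}$ for the total variation distance between the laws of two random elements.

**Lemma 1.** Let $R$ be the error of a $B$-diffuse rule of size $k$, independent of the $X_i$. Then
$$d_{TV}(S_m+R,\,S_{m+k})\le Bk^2/(m+k).$$

**Proof.** Put $M=m+k$ and $z=Bk^2/M$. We may assume $z\le1$. Place the $U_i$ at a uniformly chosen set $I$ of $k$ out of $M$ positions, and fill the other positions with $X_1,\ldots,X_m$. The resulting vector has density $L(x)=E_I\,\rho_k(x_I)$ with respect to $P^M$.

If two sets $I,I'$ have $r$ elements in common, integrating out the other coordinates gives
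$$\int\rho_k(x_I)\rho_k(x_{I'})\,dP^M=\int\rho_r^2\,dP^r.$$
This equals 1 for $r=0$ and for $r=1$. For independent $I,I'$,
$$Pr(|I\cap I'|=r)\le\binom kr(k/M)^r\le (k^2/M)^r/r!.$$
Hence $\int(L-1)^2dP^M\le\sum_{r\ge2}z^r/r!\le z^2$, and the Cauchy–Schwarz inequality finishes the proof. □

We will apply the lemma in stages. Split $k$ into $\lceil k/s\rceil$ parts of size at most $s$. Let $R_{k,s}$ be the sum of the errors of independent $B$-diffuse rules of these sizes. Applying lemma 1 to one part at a time gives
$$d_{TV}(S_m+R_{k,s},\,S_{m+k})\le Bks/m. \tag{1}$$
When $s=1$ the left side is zero, since a rule of size one is just an observation from $P$.

Next we construct diffuse rules with small error. The first step produces an accurate rule, though for a distribution which we cannot prescribe.

**Lemma 2.** Let $Q$ be a probability measure and $l\ge1$ an integer. There are an integer $j\in[l/2,l]$ and an exchangeable vector $(V_1,\ldots,V_j)$ such that:

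(i) $(V_1,\ldots,V_r)$ has density at most $32^r$ with respect to $Q^r$, for $1\le r\le j$;

(ii) $\|\sum_i\delta_{V_i}-jQ_1\|\le4D(2l)$, where $Q_1$ is the law of $V_1$.

**Proof.** Put $t=2D(2l)$, and for $0\le j\le l$ let
$$p_j=\sup_v\,Q^j\Big\{x:\Big\|\sum_{i=1}^j\delta_{x_i}-v\Big\|\le t\Big\},$$
the supremum being over finite signed measures $v$. Thus $p_0=1$.

Any $2l$ points have signs with $\|\sum\epsilon_i\delta_{x_i}\|\le D(2l)$. Since $1\in\mathcal F$, changing at most $D(2l)/2$ of the signs makes their sum zero, and the norm is then at most $t$. There are at most $4^l$ ways of choosing $l$ of the points. By exchangeability,
$$Q^{2l}\Big\{x:\Big\|\sum_{i\le l}\delta_{x_i}-\sum_{i>l}\delta_{x_i}\Big\|\le t\Big\}\ge4^{-l}.$$
Fubini's theorem gives $p_l\ge4^{-l}$.

Choose $j\in\{0,\ldots,l\}$ to maximize $16^jp_j$. Then $16^j\ge16^lp_l\ge4^l$, so $j\ge l/2$. Also
$$p_{j-r}\le16^rp_j,\qquad 0\le r\le j. \tag{a}$$
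Choose $v$ for which the event in the definition of $p_j$ has probability at least $p_j/2$. Let $(V_1,\ldots,V_j)$ have the law $Q^j$ conditioned on this event.

Fixing $x_1,\ldots,x_r$ only translates the center $v$. So the density in (i) is at most $2p_{j-r}/p_j$, which is at most $32^r$ by (a). Finally $\sum\delta_{V_i}$ lies within $t$ of $v$, and by convexity so does its mean $jQ_1$. This proves (ii). □

**Lemma 3.** There is an absolute constant $B_0$ such that, for every $P$ and $k$, some $B_0$-diffuse rule of size $k$ for $P$ has error of norm at most $C\bar D(k)$ almost surely.

**Proof.** We exhaust the measure $\lambda_0=kP$ by independent blocks of points. Suppose that $0\le\lambda_t\le kP$ has been defined and has integer mass $m_t$.

If $m_t\ge32$, let block $t$ be given by lemma 2 with $Q=\lambda_t/m_t$ and $l=\lfloor m_t/32\rfloor$. Its mean measure satisfies $jQ_1\le32jQ\le\lambda_t$. Put $\lambda_{t+1}=\lambda_t-jQ_1$. Since $j\ge m_t/128$,
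$$m_{t+1}\le(127/128)\,m_t. \tag{a}$$
If $m_t<32$, let block $t$ consist of $m_t$ iid points from $\lambda_t/m_t$, and stop.

List the points of all the blocks in uniformly random order as $U_1,\ldots,U_k$. The mean measures add up to $kP$, so this is a rule for $P$.

The last block contributes at most 64 to the norm of the error. Any other block with $2^i\le m_t<2^{i+1}$ contributes at most $4D(2^i)$. By (a), the number of such blocks is bounded for each $i$. This gives the bound $C\bar D(k)$.

It remains to bound the densities. The $r$-th factorial moment measure of a random list of points is the mean measure of its ordered $r$-tuples with distinct indices. For block $t$ it is at most the product measure $\lambda_t^r$, by lemma 2(i); the same is clear for the last block. By independence, the factorial moment measure of the whole list is at most $(\sum_t\lambda_t)^r$.

Write $\lambda_t=kh_tP$ and $h=\sum_th_t$. Then $0\le h_t\le1$, so $\int h_t^2dP\le m_t/k$, and (a) gives $\|h\|_{L_2(P)}\le256$. Consequently
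$$\rho_r(x_1,\ldots,x_r)\le\frac{k^r}{k(k-1)\cdots(k-r+1)}\prod_{i=1}^rh(x_i)\le e^r\prod_{i=1}^rh(x_i), \tag{b}$$
and we may take $B_0=(256e)^2$. □

The next result turns rules into couplings.

**Proposition 1.** Let $q>0$. Suppose that for each $k\le\sqrt n$ there is a $B$-diffuse rule of size $k$ for $P$ whose error has mean norm at most $q$. Then some coupling satisfies
$$E\|\mathbb X_n-\mathbb Z_n^\circ\|^{1/3}\le C_B\,(q/\sqrt n)^{1/3}.$$

**Proof.** First let $\mathcal F$ be finite, so that the processes are vectors in $R^{\mathcal F}$. Rescale the norm to make $q=1$. Let $H$ take values in $[0,a]$ and have Lipschitz constant $b$. We claim that, for $0<\epsilon\le1$,
$$|EH(S_n)-EH(S_{N_n})|\le(2B+1)a\epsilon+3b/\epsilon. \tag{a}$$

Put $s=\max(1,\lfloor\epsilon\sqrt n\rfloor)\ge\epsilon\sqrt n/2$. Condition on $N_n$, and put $m=\min(n,N_n)$ and $k=|N_n-n|$. Note that $Ek\le\sqrt n$. Passing from $S_m$ to $S_m+R_{k,s}$ changes the expectation of $H$ by at most $b(1+k/s)$, which has mean at most $3b/\epsilon$.

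Passing from $S_m+R_{k,s}$ to $S_{m+k}$ costs nothing if $s=1$. Otherwise $2\le s\le\epsilon\sqrt n$, and $Pr(m<n/2)\le2/\sqrt n\le\epsilon$. On the event $m\ge n/2$ the bound (1) is at most $2Bks/n$, which has mean at most $2B\epsilon$. This proves (a).

Now let $H$ be bounded, with $|H(y)-H(y')|\le\|y-y'\|^{1/3}$. For $j\ge0$ put
$$H_j(y)=\inf_z\{H(z)+4^{-j}\|y-z\|\}.$$
Then $H_j$ has Lipschitz constant $4^{-j}$, $\ 0\le H-H_j\le2^j$, and $H_j$ decreases pointwise to the constant $\inf H$. Apply (a) to $H_j-H_{j+1}$ with $a=2^{j+1}$, $b=2\cdot4^{-j}$ and $\epsilon=3^{-j}$. The bounds are summable in $j$, so $|EH(S_n)-EH(S_{N_n})|\le C_B$. The Kantorovich–Rubinstein theorem for the metric $\|y-y'\|^{1/3}$ now gives a joint law with the required moment.

For countable $\mathcal F$, apply this to finite subclasses increasing to $\mathcal F$. Extend each joint law to one on $R^{\mathcal F}\times R^{\mathcal F}$ with the correct marginals. Such laws form a weakly compact set, and any limit point satisfies the bound, by lower semicontinuity and monotone convergence. Finally, draw each sample from its conditional law given its process. □

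For the lower bounds we show that any coupling yields a quadrature rule with integer weights.

**Lemma 4.** Let $t>\sqrt n\,\Delta_n(P)$, and let $A_0$ be a set with $P(A_0)=1$. For every integer $l$ with $1\le l\le\sqrt n$ there is an integer measure $\nu$ on $A_0$, of total mass $l$, with $\|\nu-lP\|\le2t$.

**Proof.** Let $G$ be the set of integers $j$ such that $\|\nu-jP\|\le t$ for some integer measure $\nu$ on $A_0$ of mass $j$. In any coupling, $\sqrt n(\mathbb Z_n^\circ-\mathbb X_n)$ has the form $\nu-(N_n-n)P$. Hence $Pr(N_n-n\in G)\ge3/4$.

By unimodality and Stirling's formula,
$$d_{TV}(N_n,N_n+1)=Pr(N_n=n)\le(2\pi n)^{-1/2}.$$
Therefore $Pr(N_n-n+l\in G)>1/4$. So $G$ contains both $j$ and $j+l$ for some $j$. Subtract the two corresponding measures. □

We also need the partial coloring lemma of Dadush, Nikolov, Talwar and Tomczak-Jaegermann (2018), on which their proof of the tightness of the volume bound for discrepancy rests.

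**Lemma 5.** Let $\mathcal K\subset R^m$ be a symmetric convex body. Suppose that, for every nonempty $I\subset\{1,\ldots,m\}$, the coordinate section $\mathcal K\cap R^I$ has $|I|$-dimensional volume at least 1. Then for each $y\in(-1,1)^m$ there is a $y'\in[-1,1]^m$ with $y'-y\in C\mathcal K$ and with at least $cm$ coordinates equal to $\pm1$.

**Proof of theorem 1.** Part A follows from lemma 3 and proposition 1. Markov's inequality then gives
$$1+\sqrt n\,\Delta_n\le C\bar D(\sqrt n), \tag{a}$$
which contains the upper bounds in B and C and the "if" part of D. It suffices to prove the lower bounds for $d_n=1+\sqrt n\,\Delta_n^\#$.

**Claim 1.** Let $x_1,\ldots,x_m\in A$ with $m\le\sqrt n$, and put
$$\mathcal K=\Big\{y\in R^m:\Big\|\sum y_i\delta_{x_i}\Big\|\le4d_n\Big\}.$$
Then every coordinate section of $\mathcal K$ has volume at least 1.

**Proof.** Fix $I$ and $w\in[0,1)^I$. Let $l$ be the least integer exceeding $\sum w_i$, so that $1\le l\le|I|$. Raise one coordinate of $w$ by at most 1 to obtain $w'$ with sum $l$. Round the numbers $nw_i'/l$ up or down to integers $n_i$ with sum $n$, and set $P=n^{-1}\sum_{i\in I}n_i\delta_{x_i}$. Then
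$$\Big\|lP-\sum_{i\in I}w_i\delta_{x_i}\Big\|\le1+|I|\,l/n\le2.$$
Lemma 4 with $t=d_n$ gives an integer vector $\nu\in R^I$ with $w-\nu\in\mathcal K$. So the integer translates of $\mathcal K\cap R^I$ cover $R^I$, which proves the claim. □

**Claim 2.** For every $j\ge0$,
$$D(2^j)\le C\sum_{i=0}^j\ \inf_{n\ge4^i}d_n. \tag{b}$$

**Proof.** Given at most $2^j$ points, start from $y=0$. Apply lemma 5 repeatedly to the coordinates which have not yet reached $\pm1$, using the body of claim 1 for the corresponding points. If that body is unbounded, use the intersection of $2\mathcal K$ with a large ball.

While the number of these coordinates lies in $(2^{i-1},2^i]$, we may use any $n\ge4^i$. Each step then changes $\sum y_r\delta_{x_r}$ by at most $Cd_n$ in norm. Each step also fixes a constant fraction of the remaining coordinates, so the number of steps for each $i$ is bounded. The process ends at a vector of signs. □

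Take $j=\lfloor\log_2\sqrt n\rfloor$, so that $D(\sqrt n)\le2D(2^j)$. Bounding every term of (b) by $d_n$ proves B. Bounding the $i$-th term by $d_{4^i}$ proves the "only if" part of D.

For C, the hypothesis gives $\bar D(2^{i-1})\le(1-1/K)\bar D(2^i)$. Bound the last $r$ terms of (b) by $d_n$. Bound the others by $d_{4^i}\le C\bar D(2^i)$, using (a). This yields
$$D(2^j)\le Crd_n+CK^2(1-1/K)^rD(2^j).$$
Choose $r$ so large that the last coefficient is at most $1/2$. □

**Corollary 1.** Let $\mathcal F$ consist of the indicators of a countable class of sets having at most $Km^V$ traces on any $m$ points, where $V>1$. Then there are couplings for which, uniformly in $P$,
$$\|\mathbb X_n-\mathbb Z_n^\circ\|=O_p(n^{-1/4-1/(4V)}).$$

**Proof.** Matoušek (1995) proved that $D(m)=O(m^{1/2-1/(2V)})$ for such classes. Apply theorem 1A. □

**Remarks:** On the line, the rate $n^{-1/2}\log n$ follows from Komlós, Major and Tusnády (1975); see also S. Csörgő (1981). Direct couplings with Poisson processes on the line, mainly over short intervals, were studied by Major (1990) and by Adell and de la Cal (1996). Zaitsev (2023) couples sums of $n$ and $n+1$ iid vectors for a fixed law in finite dimension. Low and Zhou (2007) treat Poissonization for a different notion of closeness, Le Cam's distance between experiments.

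Gaussian couplings are available for general classes; see Cattaneo, Masini and Underwood (2026) for recent results. Corollary 1 cannot be obtained by passing through a Gaussian process, however. For Euclidean balls in $R^d$, Beck (1985) showed that Gaussian approximation is no faster than $n^{-1/(2d)}$.

Several of our ideas are borrowed.

- Lemma 1 is the second moment computation familiar from testing against mixtures. Related uses of shuffling appear in Axelrod, Garg, Sharan and Valiant (2020) and in Han and Niles-Weed (2024).
- The extremal choice of $j$ in lemma 2 is modeled on the extraction of spread families in Alweiss, Lovett, Wu and Zhang (2021).
- The iteration in lemma 3 parallels the partial coloring method of Beck (1981).
- For the connections of discrepancy with deterministic quadrature and with lattice coverings, see Matoušek, Welzl and Wernisch (1993) and Lovász, Spencer and Vesztergombi (1986).

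We have not determined the correct logarithmic factor when $D$ grows more slowly than every power.

## 2. Random sample sizes and coupling in the mean

The couplings of theorem 1 may have heavy tails. To control the mean error we need cancellation among independent rules.

Let $\epsilon_i$ be independent Rademacher variables. Let $T_n\ge1$ be the least constant such that
$$E\Big\|\sum_{i=1}^g\epsilon_i\nu_i\Big\|\le T_n\sqrt g\,\max\big(1,\max_i\|\nu_i\|\big) \tag{1}$$
whenever $\nu_1,\ldots,\nu_g$ are integer measures whose total variations add up to at most $4n$.

If the subgraphs of $\mathcal F$ have VC dimension at most $V$, where $V\ge1$, then
$$T_n\le C\sqrt{V\log(2n)}. \tag{2}$$
To see this, round the values of the functions at the atoms to multiples of $1/(4n)$. By Sauer's lemma at most $(Cn^2)^V$ patterns occur. Two functions with the same pattern give values of $\sum\epsilon_i\nu_if$ which differ by at most 1. Now apply the maximal inequality for subgaussian variables to one representative of each pattern.

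**Theorem 2.** Let $N$ be a nonnegative integer valued random variable, independent of the $X_i$. For every $P$ and $n$, copies of $S_n$ and $S_N$ can be constructed so that
$$E\|S_n-S_N\|\le C\,T_n\log^{3/2}(2n)\,\bar D(\sqrt n)\Big(1+\frac{E|N-n|}{\sqrt n}\Big).$$
In particular, for a VC subgraph class as in (2), some coupling has
$$E\|\mathbb X_n-\mathbb Z_n^\circ\|\le C\sqrt V\log^2(2n)\,n^{-1/2}\bar D(\sqrt n).$$

**Proof.** For $n=1$ the nested construction suffices, so let $n\ge2$. As in proposition 1, we may work with a finite subclass of $\mathcal F$.

For a signed measure $\sigma$ of mass zero on $R^{\mathcal F}$, let $|\sigma|_W$ be the supremum of $\int H\,d\sigma$ over 1-Lipschitz functions $H$. Convolution with a signed measure $\sigma'$ multiplies this norm by at most the total variation norm of $\sigma'$.

Let $\mu_m$ be the law of $S_m$, and put
$$w_m(k)=|\mu_{m+k}-\mu_m|_W.$$
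This is nonincreasing in $m$, hence subadditive in $k$. It is at most $E\|S_k\|\le2k$. By symmetrization and (1),
$$E\|S_k\|\le2T_n\sqrt k,\qquad k\le2n. \tag{a}$$
Put $J=\lceil\log_2n\rceil$, $\ \eta=1/(2J)$, and $\alpha=C_1T_n\sqrt J\,\bar D(\sqrt n)$, where $C_1$ is a large absolute constant.

**Claim 1.** If $1\le m\le n$ and $\sqrt n\le k\le2n$, then
$$2w_{2m}(k)\le w_{2m}(2k)+2\eta\,w_m(k)+2\alpha k/\sqrt m.$$

**Proof.** Let $s=\max(1,\lfloor\eta m/(B_0k)\rfloor)$. Then $s\le\sqrt n\le k$ and $sk\ge\eta m/(2B_0)$. Form $R=R_{k,s}$ from the rules of lemma 3.

This is a sum of at most $2k/s$ independent centered terms, each of norm at most $C\bar D(\sqrt n)$. The difference between a term and an independent copy of it is an integer measure, and the total variations of these differences add up to at most $2k$. So symmetrization and (1) give
$$E\|R\|\le CT_n\sqrt{k/s}\,\bar D(\sqrt n)\le\alpha k/\sqrt m.$$

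Let $\kappa$ be the law of $R$. Put $\sigma=\mu_{m+k}-\mu_m*\kappa$ and $\tau=\mu_k-\delta_0$. By (1.1), $\sigma$ has total variation norm at most $2\eta$. Since $\mu_m*\tau=\sigma+\mu_m*(\kappa-\delta_0)$,
$$\mu_{2m}*\tau*\tau=\sigma*(\mu_m*\tau)+\mu_{2m}*\tau*(\kappa-\delta_0).$$
Therefore
$$|\mu_{2m}*\tau*\tau|_W\le2\eta\,w_m(k)+2E\|R\|.$$
The claim follows on convolving the identity $2\tau=(\mu_{2k}-\delta_0)-\tau*\tau$ with $\mu_{2m}$. □

**Claim 2.** If $m\le n$ is a power of 2 and $\sqrt n\le k\le2n$, then $w_m(k)\le10J\alpha k/\sqrt m$.

**Proof.** In terms of $u_m(k)=w_m(k)/k$, claim 1 reads
$$u_{2m}(k)\le u_{2m}(2k)+\eta\,u_m(k)+\alpha/\sqrt m.$$
Apply this to $k,2k,4k,\ldots$ until the argument reaches some $k^*\in[n,2n]$. This takes at most $J$ steps. Subadditivity gives $u_m(2^ik)\le u_m(k)$, and (a) gives $u_{2m}(k^*)\le\alpha/\sqrt m$. Hence
$$u_{2m}(k)\le\tfrac12u_m(k)+2J\alpha/\sqrt m.$$
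Since $u_1(k)\le2$ and $7\sqrt2<10$, the claim follows by induction. □

Let $m$ be the largest power of 2 not exceeding $n/2$. We assert that, for all $k$,
$$w_m(k)\le CJ\alpha\,(1+k/\sqrt n). \tag{b}$$
For $k\ge\sqrt n$ this follows from claim 2 and subadditivity. For smaller $k$, use $w_m(k)\le w_m(k+k_0)+w_m(k_0)$ with $k_0=\lceil\sqrt n\rceil$.

If $n'\ge n/2$, then $|\mu_{n'}-\mu_n|_W\le w_m(|n'-n|)$. If $n'<n/2$, then (a) gives
$$|\mu_{n'}-\mu_n|_W\le2T_n\sqrt n\le4T_n|n'-n|/\sqrt n.$$
Average over $n'=N$, use (b), and apply the Kantorovich–Rubinstein theorem. □

**Remarks:** The passage from second differences to first differences is the device behind Marchaud's inequality in approximation theory. Theorem 4 of Klaassen and Wellner (1992) allows $N$ to depend on the observations, but gives no rate. Our proof needs independence.

## 3. A fixed sampling distribution

The lower bounds of theorem 1 allow $P$ to vary with $n$. We now hold $P$ fixed. The class is still countable and uniformly bounded, and half-lines and half-spaces are taken with rational parameters.

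**Theorem 3.**

A. There are couplings with $\|\mathbb X_n-\mathbb Z_n^\circ\|\to_p0$ if and only if $\mathcal F$ is $P$-Glivenko–Cantelli.

B. If $\mathcal F$ is $P$-Donsker, there are couplings with $\|\mathbb X_n-\mathbb Z_n^\circ\|=o_p(n^{-1/4})$.

C. For half-lines in $R$ and any $P$, there are couplings with $\|\mathbb X_n-\mathbb Z_n^\circ\|=O_p(n^{-1/2})$. If $P$ has no atoms, then $\Delta_n(P)\ge n^{-1/2}/4$.

D. For half-spaces in $R^d$, $d\ge2$, and $P$ uniform on the unit ball, there are couplings with $\|\mathbb X_n-\mathbb Z_n^\circ\|=O_p(n^{-1/4-1/(4d)})$, and $\Delta_n(P)\ge c_d\,n^{-1/4-1/(4d)}$.

**Proof of A.** The sequence $E\|S_m\|$ is subadditive, so $E\|S_m\|/m$ converges to its infimum $\gamma$. The class is Glivenko–Cantelli exactly when $\gamma=0$. In that case the nested coupling works, as Klaassen and Wellner (1992) showed in proving their theorem 1.

Suppose that $\gamma>0$, and put $L_m=\|S_m\|-\gamma m$. The Efron–Stein inequality gives $Var\|S_m\|\le Cm$. Thus $EL_m\ge0$ and $E|L_m|=o(m)$. By the triangle inequality,
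$$E(L_{m'}-L_m)^+\le E|L_{m'-m}|,\qquad m\le m'. \tag{a}$$

Fix $t\ge1$ and write $l=\lfloor t\sqrt n\rfloor$. There are infinitely many $n$ with $EL_{n+l}\ge EL_{n-l}-1$. Otherwise, since every large integer has the form $n-l$, we could string such intervals together and make $EL_m$ negative.

For these $n$ and for $|m-n|\le l$, cut $L_{n+l}-L_{n-l}$ at $m$ and $n$ into three increments. By (a), the positive part of each has mean $o(\sqrt n)$. Their sum has mean at least $-1$. Hence $E|L_m-L_n|=o(\sqrt n)$, uniformly in such $m$.

Letting $t$ grow slowly, we obtain a subsequence along which the nested coupling satisfies
$$\|\mathbb Z_n^\circ\|=\|\mathbb X_n\|+\gamma(N_n-n)/\sqrt n+o_p(1).$$
Along a further subsequence, the tight sequence $\|\mathbb X_n\|-E\|\mathbb X_n\|$ converges in law to some $\mu$. Then $\|\mathbb Z_n^\circ\|-E\|\mathbb X_n\|$ converges in law to $\mu*N(0,\gamma^2)$. The two limits have different characteristic functions near zero. So no coupling can make the difference of the norms tend to zero in probability. □

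**Proof of B.** We use stratified sampling. Write $P$ as the image of Lebesgue measure under a measurable map $\phi:(0,1)\to A$. Let $W_i$ be the image under $\phi$ of a uniform point of $((i-1)/k,i/k)$, independently for $i=1,\ldots,k$.

Listed in random order, the $W_i$ form a rule for $P$. Its $r$-th factorial moment measure is at most $(kP)^r$. So it is $e$-diffuse, by the calculation in (b) of lemma 3. Let $R_k$ be its error. By proposition 1 it suffices to prove that $E\|R_k\|=o(\sqrt k)$.

For fixed $f$, the quantity $k^{-1}Var(R_kf)$ is the squared $L_2$ distance from $f\circ\phi$ to its averages on the $k$ intervals. This tends to zero. Thus $E|R_kf|=o(\sqrt k)$.

Now let $\|\cdot\|_\theta$ be the supremum over differences $f-f'$ of members of $\mathcal F$ with $Var_P(f-f')\le\theta$. We use symmetrization, and then Le Cam's Poissonization inequality for independent centered summands (Klaassen and Wellner (1992), lemma 1 and the note ending its proof). These give
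$$E\|R_k\|_\theta\le2E\Big\|\sum_{i\le k}\epsilon_i(\delta_{W_i}-P)\Big\|_\theta\le CE\Big\|\sum_{i\le N_k}\epsilon_i(\delta_{X_i}-P)\Big\|_\theta\le CE\|S_k\|_\theta.$$
The last step uses $E\lceil N_k/k\rceil\le2$ and desymmetrization.

A Donsker class is totally bounded for the standard deviation pseudometric, and it satisfies
$$\lim_{\theta\downarrow0}\limsup_k\,k^{-1/2}E\|S_k\|_\theta=0;$$
see van der Vaart and Wellner (1996), section 2.3. Approximating $\mathcal F$ by a finite net completes the proof. □

**Proof of C.** Take $\phi$ to be the quantile function of $P$. The stratified rule then has $\|R_k\|\le1$, and proposition 1 applies.

If $P$ has no atoms, some half-lines have probability arbitrarily close to $1/2$. So $\|\nu-P\|\ge1/2$ for every integer measure $\nu$. Apply lemma 4 with $l=1$. □

**Proof of D.** Half-spaces have $O(m^d)$ traces on $m$ points, so the upper bound is corollary 1.

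For the lower bound put $l=\lfloor\sqrt n\rfloor$. Let $\nu$ be an integer measure of mass $l$ on the unit ball, and set $\sigma=\nu-lP$. By lemma 4 it suffices to show that $\|\sigma\|^2\ge c_d\,l^{1-1/d}$.

For a unit vector $u$, the function $t\mapsto\sigma\{x:\langle u,x\rangle\le t\}$ vanishes outside $[-1,1]$. It is bounded by $\|\sigma\|$ almost everywhere, and its Fourier transform has modulus $|\hat\sigma(su)|/|s|$. Applying Plancherel's theorem and integrating over $u$, we obtain
$$\int|\hat\sigma(\xi)|^2|\xi|^{-d-1}d\xi\le C_d\|\sigma\|^2.$$
The Fourier transform of the indicator of a ball of radius $r$ has squared modulus at most $C_dr^{d-1}|\xi|^{-d-1}$. This follows from the bound $|J_{d/2}(t)|\le C_dt^{-1/2}$ for the Bessel function. Hence
$$\int\sigma(B(x,r))^2dx\le C_d\,r^{d-1}\|\sigma\|^2. \tag{a}$$
Take $r=(2l)^{-1/d}$. Whenever $B(x,r)$ lies inside the unit ball, $lP(B(x,r))=1/2$, and so $|\sigma(B(x,r))|\ge1/2$. The left side of (a) is therefore at least $c_d$, which gives the required bound. □

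**Remarks:** Part B improves the nested rate $n^{-1/4}$ for every bounded countable Donsker class. Part D shows that no larger exponent is valid for all such classes. Part A is a converse to the key step in the proof of theorem 1 of Klaassen and Wellner (1992). The Fourier argument in D is Beck's method for irregularities of distribution; see Beck and Chen (1987).

## 4. Efron's bootstrap and the Poisson bootstrap

Fix data $x_1,\ldots,x_n\in A$. Let $(M_1,\ldots,M_n)$ be multinomial with $n$ trials and equal cell probabilities. Let $Y_1,\ldots,Y_n$ be iid $Poisson(1)$, with average $\bar Y$. Efron's bootstrap process and the tied-down Poisson bootstrap process are
$$\mathbb X_n^\#=n^{-1/2}\sum_{i=1}^n(M_i-1)\delta_{x_i},\qquad \mathbb Y_n^\#=n^{-1/2}\sum_{i=1}^n(Y_i-\bar Y)\delta_{x_i}.$$
Let $\beta_n$ be the supremum of $|EH(\mathbb X_n^\#)-EH(\mathbb Y_n^\#)|$ over all data and all 1-Lipschitz functions $H:l^\infty(\mathcal F)\to[0,1]$.

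**Theorem 4.**

A. For every data set, the two vectors of weights can be coupled so that
$$E\|\mathbb X_n^\#-\mathbb Y_n^\#\|^{1/3}\le C\big(n^{-1/2}\bar D(\sqrt n)\big)^{1/3}.$$

B. For every $n$, $\ 1+\sqrt n\,\beta_n\ge c\,D(\sqrt n)/\log(2n)$. If $\bar D\le KD$, then $1+\sqrt n\,\beta_n\ge c_KD(\sqrt n)$.

C. If the subgraphs of $\mathcal F$ have VC dimension at most $V$, where $V\ge1$, then
$$\sqrt n\,\beta_n\le C\sqrt V\log^2(2n)\,\bar D(\sqrt n).$$

**Proof.** Give $\{1,\ldots,n\}$ the uniform distribution, and consider the functions $i\mapsto f(x_i)$. The cell counts of a sample of size $n$ are the $M_i$, and those of a sample of size $N_n$ are the $Y_i$. So $\mathbb X_n^\#$ and $\mathbb Y_n^\#$ are the corresponding empirical and tied-down Kac processes. Parts A and C follow from theorems 1A and 2.

For B, the Kantorovich–Rubinstein theorem gives, for each data set, a coupling with
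$$E\min(1,\|\mathbb X_n^\#-\mathbb Y_n^\#\|)\le\beta_n.$$
Hence $\beta_n\ge\min(1,\Delta_n^\#)/4$. The nested coupling and Chebyshev's inequality show that $\Delta_n^\#\le4$. Thus $\beta_n\ge\Delta_n^\#/16$, and parts B and C of theorem 1 apply. □

**Remarks:** Giné and Zinn (1990) and Klaassen and Wellner (1992) determine when these two bootstraps converge to Gaussian limits. Theorem 4 compares them with each other at each $n$, and its upper bounds hold for arbitrary data.

For half-spaces in $R^d$, $d\ge2$, we have $D(m)\asymp m^{1/2-1/(2d)}$ by Alexander (1990) and Matoušek (1995). So for all large $n$,
$$c_d\,n^{-1/4-1/(4d)}\ \le\ \beta_n\ \le\ C_d\,n^{-1/4-1/(4d)}\log^2n.$$
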